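# Optimal parameters of the MAAOR iterative method with an M-matrix: linear systems versus local and global convergence for the linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *Matrix Analogue of the AOR (MAAOR)* method has two diagonal parameter matrices. Minimizing the known upper bound for its convergence factor leads to the Gauss-Seidel method, both for linear systems and for the Linear Complementarity Problem (LCP). We optimize the actual factor for $A=I-\mu B$, where $B\ge0$ is a fixed irreducible matrix of order $n$ with zero diagonal and spectral radius one, and $0<\mu<1$. Three different answers result.

For linear systems the optimal factor is zero, provided that the leading principal submatrices of $B$ are irreducible. For the LCP, the best factor valid near all nondegenerate solutions is $1-\Theta((1-\mu)^{1/n})$ as $\mu\to1$, provided that the first unknown is coupled in both directions with all others. For $n\ge3$ this beats the square root of Young's theory, but every method of this order fails to converge for some LCP when $\mu$ is near one. If convergence from every starting vector is required for every LCP, the factor is at best $1-O((1-\mu)^{1/2})$. We prove this for all parameters when $n=3$, and for every $n$ when the relaxation parameters stay away from zero and the spectrum stays in a Stolz region. For symmetric $B$ the square root is attained within this class.

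**AMS (MOS) Subject Classifications:** Primary 65F10. Secondary 90C33

**Keywords:** linear complementarity problem, $M$-matrices, MAAOR iterative method, optimal parameters, Perron-Frobenius theory, global convergence.

**Running Title:** Optimal parameters of the MAAOR method

## 1 Introduction

For $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the *Linear Complementarity Problem (LCP)* asks for a vector $z$ with

$$z\ge0,\qquad w:=Az+q\ge0,\qquad w^Tz=0. \tag{1.1}$$

If $A$ is a nonsingular $M$-matrix, or more generally an $H_+$-matrix, (1.1) has exactly one solution $z^*$ for each $q$ [4, 5]. The solution is *nondegenerate* if $z^*+w^*>0$.

Three groups of earlier works bear on the choice of iteration parameters.

a) For the *projected methods* of Cryer [6], Mangasarian [19] and Ahn [1], and the *modulus methods* of van Bokhoven [20] and Bai [3], most results are sufficient convergence conditions; see the review [16]. Cryer also related the asymptotic rate of projected SOR to that of SOR on a principal submatrix. Let $\mu$ be the Jacobi spectral radius. Under the hypotheses of Young [22] or Kahan [15], SOR replaces a factor $1-O(1-\mu)$ by $1-c\sqrt{1-\mu}$.

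b) Hadjidimos [11] introduced the MAAOR method, whose parameters are two diagonal matrices $\Omega$ and $R$. Hadjidimos and Tzoumas [13], extending [12], applied it to the LCP. They bounded the error by a nonnegative *majorizer* and found that Gauss-Seidel is best with respect to that bound, for linear systems and the LCP alike. They stressed that the actual operators were left undetermined and called for sharper estimates.

c) For linear systems, special choices of many parameters are known to give spectral radius zero. Ishiwata and Muroya [14] obtained this for tridiagonal matrices. For matrices with nonzero principal minors it follows from a theorem of Friedland [9], but with *complex* parameters.

We ask how fast the best MAAOR method really is, with real parameters that may depend on $A$ in any way but not on $q$. Our answers are as follows.

i) *Linear systems.* If $A$ is a nonsingular $M$-matrix with irreducible leading principal submatrices, the iteration matrix can be given any real characteristic polynomial $p$ with $p(1)>0$. The best method therefore terminates after $n$ sweeps (Theorem 3.1).

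ii) *The LCP, locally.* Let $A=I-\mu B$, with $B$ fixed and $\mu\to1$. A factor $1-c(1-\mu)^{1/m}$ can be obtained near all nondegenerate solutions simultaneously, where $m$ is read from the graph of $B$. No choice does better than $1-C(1-\mu)^{1/n}$ (Theorem 4.1). Here $m=n$ if the first unknown is coupled in both directions with all others, and $m$ is about $n/2$ for five-point matrices.

iii) *The LCP, globally.* Convergence for every $q$ and every starting vector forces a factor no better than $1-C\sqrt{1-\mu}$. For $n=3$ this holds without restriction. For general $n$ it holds for the *tame* parameters of Definition 4.2 (Theorem 4.2). The order is attained for symmetric $B$ (Theorem 4.3).

The methods constructed for (ii) are tame. Thus the square root in (iii) cannot be detected from the linear iteration matrices. It is caused by the projection.

In (i) and (ii) we use the graded diagonal scalings of Fisher and Fuller [8] and an argument related to the nilpotent-Jacobian method [7]. The mechanism in (iii) resembles Anosov's instability of relay systems of relative degree at least three [2]. A conflict between local speed and global convergence is also known for the heavy-ball method on smooth convex functions [10, 18]. None of these results is needed in our proofs.

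Section 2 describes the actual operators. Section 3 treats linear systems and section 4 the LCP. Section 5 contains explicit examples, and section 6 a discussion. A lemma on a limiting differential equation is proved in the Appendix.

## 2 The Projected MAAOR method and its actual operators

After division by its diagonal we have $A=I-L-U$, with $L$ strictly lower and $U$ strictly upper triangular. Let $N=\{1,\dots,n\}$, $n\ge2$, and let $X[S]$ be the principal submatrix of $X$ on $S\subseteq N$. Let $\Omega=\operatorname{diag}(\omega_i)$ with $\omega_i>0$, and let $R=\operatorname{diag}(r_i)$ be real. The Projected MAAOR method of [13] is

$$z^{(k+1)}=\Big(z^{(k)}-\Omega(Az^{(k)}+q)+RL(z^{(k+1)}-z^{(k)})\Big)_+ , \tag{2.1}$$

where $(\cdot)_+$ is the componentwise positive part. With $M:=\Omega^{-1}(I-RL)$, (2.1) says exactly that

$$z^{(k+1)}\ge0,\qquad M(z^{(k+1)}-z^{(k)})+Az^{(k)}+q\ge0, \tag{2.2}$$

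and that these two vectors are orthogonal. Without the projection we have the MAAOR method for $Az=-q$, whose iteration matrix is $T=I-M^{-1}A$. Put

$$T_S:=I-M[S]^{-1}A[S],\qquad \varrho(\Omega,R):=\max_{\emptyset\ne S\subseteq N}\rho(T_S).$$

Let $z^*$ be nondegenerate with support $S$. Near $z^*$, the two vectors in (2.2) are close to $z^*$ and $w^*$. Hence one sweep sets the components outside $S$ to zero, and from then on the error on $S$ is multiplied by $T_S$, as long as the iterates stay near $z^*$. Every $S$ occurs for some $q$. So $\varrho$ is the exact worst local convergence factor over all nondegenerate solutions.

Taking $S=\{i\}$ and $S=N$, we see that if $\varrho<1$, then

$$\omega_i<2\quad\forall\, i\in N,\qquad (1-\varrho)^n\le\det(I-T)=\det\Omega\,\det A. \tag{2.3}$$

For $J\subseteq N$, let $C_J$ be the matrix whose $i$th row is that of $L+U$ if $i\in J$, and that of $RL$ otherwise. It involves only the $r_i$ with $i\notin J$. Since $\det(I-RL)[S]=1$, expansion by rows gives

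$$\chi_S(s):=\det\big((s+1)I-T_S\big)=\det\big(s(I-RL)+\Omega A\big)[S]=\sum_{J\subseteq S}s^{|S|-|J|}\Big(\prod_{i\in J}\omega_i\Big)\det(I-C_J)[S]. \tag{2.4}$$

The next lemma selects the $r_i$ one at a time.

**Lemma 2.1.** *Let $L,U,R\ge0$, $i\notin J$, $J'=J\cup\{i\}$ and $\rho(C_{J'})\le1$. Assume that*

*a) every strongly connected component of the graph of $C_{J'}$ that contains a cycle contains $i$;*

*b) when $r_i>0$, the index $i$ lies on a cycle of the graph of $C_J$.*

*Then, with the other parameters fixed, there is $r_i>0$ for which $\rho(C_J)=1$, $\det(I-C_J)=0$ and $\partial\det(I-C_J)/\partial r_i<0$.*

**Proof:** For $r_i=0$, the matrix $C_J$ is $C_{J'}$ with its $i$th row replaced by zero. By (a) and the Perron-Frobenius theory [21], $\rho(C_J)<1$, and so $\det(I-C_J)>0$. By (b), $\rho(C_J)\to\infty$ as $r_i\to\infty$. Hence $\rho(C_J)=1$ for some $r_i>0$, and there the determinant vanishes. It is an affine function of $r_i$, so its slope is negative. □

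## 3 The best MAAOR method for linear systems

Since $\det(I-T)=\det\Omega\det A$, the characteristic polynomial of $T$ is positive at $1$ whenever $\det A>0$. Under the hypothesis below, this is the only restriction on it.

**Theorem 3.1.** *Let $A$ be a nonsingular $M$-matrix whose leading principal submatrices of orders $2,\dots,n$ are irreducible. Let $p$ be a real monic polynomial of degree $n$ with $p(1)>0$. Then there are positive diagonal matrices $\Omega$ and $R$ such that $\det(\lambda I-T)=p(\lambda)$. In particular, $T$ can be made nilpotent.*

**Proof:** Put $J_k=\{1,\dots,k\}$ and $\Delta_k(R)=\det(I-C_{J_k})$. We apply Lemma 2.1 with $J=J_k$ and $i=k+1$, successively for $k=n-1,\dots,1$. To start, $\rho(C_N)=\rho(L+U)<1$.

Every cycle of $C_{J_{k+1}}$ has an arc to a larger index, and such an arc starts in $J_{k+1}$. The indices in $J_{k+1}$ are strongly connected. This proves (a). For $r_{k+1}>0$, the matrix $C_{J_k}[J_{k+1}]$ has the pattern of $(L+U)[J_{k+1}]$, which proves (b).

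With $r_1=1$, we obtain a positive diagonal matrix $R^\circ$ at which $\Delta_1=\dots=\Delta_{n-1}=0$. Since $\Delta_k$ depends only on $r_{k+1},\dots,r_n$, the Jacobian of $(\Delta_1,\dots,\Delta_{n-1})$ with respect to $(r_2,\dots,r_n)$ is triangular. By the lemma it is nonsingular at $R^\circ$.

Write $p(s+1)=s^n+a_1s^{n-1}+\dots+a_n$, so that $a_n>0$. For $\eta>0$ choose

$$\omega_i=t\,\eta^{\,i-(n+1)/2},\qquad t=(a_n/\det A)^{1/n}.$$

The constant term of $\chi_N$ is then $a_n$. Among the sets of $k$ indices, $J_k$ alone has the least sum. So by (2.4) the coefficient of $s^{n-k}$ in $\chi_N$ is

$$t^k\eta^{-k(n-k)/2}\big(\Delta_k(R)+\eta\,\pi_k(R,\eta)\big),$$

where $\pi_k$ is a polynomial. It remains to solve

$$\Delta_k(R)+\eta\,\pi_k(R,\eta)=a_kt^{-k}\eta^{k(n-k)/2},\qquad k=1,\dots,n-1.$$

These equations are polynomial in $R$ and $\sqrt\eta$, and $R^\circ$ solves them for $\eta=0$. The implicit function theorem gives a solution near $R^\circ$ for all small $\eta>0$. □

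The hypothesis holds for five-point $M$-matrices in the natural ordering. It holds for every irreducible nonsingular $M$-matrix with a symmetric pattern after a suitable renumbering.

**Corollary 3.1.** *For almost every $H_+$-matrix there are a positive diagonal $\Omega$ and a real diagonal $R$ for which $T$ is nilpotent.*

**Proof:** The equations $\Delta_{n-1}=0,\dots,\Delta_1=0$ are successively linear in $r_n,\dots,r_2$. Their slopes are rational functions of the entries of $A$, and they do not vanish at the matrices of Theorem 3.1. So $R^\circ$ exists, with a nonsingular Jacobian, outside a proper algebraic set. The rest of the preceding proof uses only $\det A>0$. □

## 4 The best Projected MAAOR method

Throughout this section $B\ge0$ is a fixed irreducible matrix with zero diagonal and $\rho(B)=1$, and

$$A=I-\mu B,\qquad L+U=\mu B,\qquad \varepsilon:=1-\mu\in(0,1).$$

Constants may depend on $B$ but not on $\mu$. Since $1$ is a simple eigenvalue of $B$, and every proper principal submatrix of $B$ has spectral radius less than one,

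$$\det A\sim c_B\,\varepsilon\quad(c_B>0),\qquad \det A[S]\to\det(I-B[S])>0\quad(S\neq N) \tag{4.1}$$

as $\varepsilon\to0$.

### 4.1 Local convergence

The parameters must now serve all the matrices $T_S$ at once. By (2.3), the value $\varrho=0$ is then impossible for small $\varepsilon$.

**Definition 4.1.** *A nonempty set $Z\subset N$ with nonempty complement $F$ is* admissible *if the graph of $B[F]$ is strongly connected and if, for each $i\in Z$, there are $j<i$ with $b_{ij}>0$ and $j'\in F$ with $b_{j'i}>0$. A single vertex counts as strongly connected.*

**Theorem 4.1.** *Let $Z$ be admissible and $m=|Z|+1$. There are $c,C>0$ such that, for all small $\varepsilon$,*

$$c\,\varepsilon^{1/m}\ \le\ \sup_{\Omega,R}\,\big(1-\varrho(\Omega,R)\big)\ \le\ C\,\varepsilon^{1/n}. \tag{4.2}$$

*The lower bound is obtained with $\Omega$ independent of $\mu$, with $R\ge0$ bounded, and with all eigenvalues of $T$ in $(0,1)$. If $b_{1i}b_{i1}>0$ for all $i\ge2$, then $Z=N\setminus\{1\}$ is admissible and both bounds have the order $\varepsilon^{1/n}$.*

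**Proof:** The upper bound follows from (2.3) and (4.1). For the lower bound we first work at $\mu=1$.

a) *Choice of $R$.* Set $r_i=0$ for $i\in F$, and let $f=|F|=n-m+1$. List the indices as $i_1,\dots,i_n$, with those of $F$ first, and put $J_k=\{i_1,\dots,i_k\}$. This list only serves to grade $\Omega$; the order of the sweep is unchanged.

Suppose that $k\ge f$ and that $r_i>0$ for $i\notin J_k$. Then $C_{J_k}$ is irreducible. Indeed, every index can be reached from $F$, and from an index of $Z$ a path through decreasing indices leads to $F$.

Starting from $\rho(C_N)=1$, we may therefore apply Lemma 2.1 for $k=n-1,\dots,f$. It gives $R^\circ$ with $\rho(C_{J_k})=1$ for $f\le k\le n$. For $k<f$, the matrix $C_{J_k}$ arises from $C_F$ by replacing some rows by zero, so $\rho(C_{J_k})<1$. Consequently, at $R^\circ$,

$$\det(I-C_{J_k})[S]>0\qquad\text{unless } S=N \text{ and } k\ge f. \tag{4.3}$$

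The functions $\det(I-C_{J_k})$, $f\le k<n$, vanish at $R^\circ$. Their Jacobian with respect to $r_Z=(r_i)_{i\in Z}$ is triangular and nonsingular there.

b) *Choice of $\Omega$.* Put $\omega_{i_k}=\eta^k$. Let $S=\{i_{k_1},\dots,i_{k_p}\}$ with $k_1<\dots<k_p$, and let $c_l^S$ be the coefficient of $s^{p-l}$ in $\chi_S$, with $c_0^S=1$. By (2.4),

$$c_l^S=\eta^{k_1+\dots+k_l}\Big(\det(I-C_{J_{k_l}})[S]+O(\eta)\Big), \tag{4.4}$$

where the bracket is a polynomial in $R$ and $\eta$. By the implicit function theorem, there is $R(\eta)\to R^\circ$ such that $c^N_f=\dots=c^N_{n-1}=0$. The Jacobian of these coefficients with respect to $r_Z$ is nonsingular for small $\eta>0$. Also $c_n^N=0$, because $A$ is singular at $\mu=1$. Hence

$$\chi_N(s)=s^mg(s),\qquad \deg g=f-1 .$$

By (4.3) and (4.4), the polynomial $g$ and each $\chi_S$ with $S\ne N$ have positive coefficients for small $\eta$. These coefficients satisfy $c_1\to0$ and $c_l^2/(c_{l-1}c_{l+1})\to\infty$ as $\eta\to0$.

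A polynomial with positive coefficients and $c_l^2>4c_{l-1}c_{l+1}$ for all $l$ has distinct real negative roots [17]. Their sum here is $-c_1$. We may thus fix $\eta$ so small that all roots of $g$ and of the $\chi_S$, $S\ne N$, are simple and lie in $(-1,0)$.

c) *Passage to $\mu<1$.* Keep this $\Omega$. For small $\tau$ consider the identity

$$\chi_N(s;r_Z,\mu)=(s+\tau)^m\,\widetilde g(s), \tag{4.5}$$

with $\widetilde g$ monic of degree $f-1$. It consists of $n$ equations in $n$ unknowns, namely $r_Z$, $\mu$ and the coefficients of $\widetilde g$. Step (b) gives a solution for $\tau=0$.

At that solution the Jacobian is block triangular. The coefficients of $\widetilde g$ enter only the first $f-1$ equations, with a diagonal block equal to $\pm I$. The next $m-1$ equations have a nonsingular Jacobian in $r_Z$. The last equation is

$$\det\Omega\,\det(I-\mu B)=\tau^m\,\widetilde g(0).$$

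It does not contain $r_Z$, and its derivative in $\mu$ is nonzero by (4.1).

So (4.5) has a solution depending smoothly on $\tau$, and the last equation shows that $\varepsilon/\tau^m$ tends to a positive limit. Small positive values of $\tau$ therefore cover all small $\varepsilon>0$. The roots of $\widetilde g$ and of the $\chi_S$, $S\ne N$, remain in a compact subset of $(-1,0)$. Hence $\varrho=1-\tau$ for small $\tau>0$. □

**Remark 4.1.** For the five-point matrix on a $p\times p$ grid in the natural ordering, let $F$ consist of the first grid row and the odd grid columns. Then $m=(p-1)\lfloor p/2\rfloor+1$. For any $B$ with a symmetric pattern and $n\ge3$, numbering the leaves of a spanning tree last gives $m\ge3$.

### 4.2 Global convergence

#### 4.2.1 The square-root barrier

We call (2.1) *globally convergent* if $z^{(k)}\to z^*$ for every $q$ and every $z^{(0)}\ge0$.

**Definition 4.2.** *Let $K\ge1$. The parameters $(\Omega,R)$ are $K$-*tame* if $\omega_i\ge1/K$ for all $i$, and if every eigenvalue $\lambda$ of $T$ lies in the Stolz region*

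$$|1-\lambda|\le K(1-|\lambda|).$$

No bound on $R$ is imposed. The parameters constructed in Theorem 4.1 are $K$-tame with $K$ independent of $\mu$.

**Theorem 4.2.** *For every $K\ge1$ there is $C=C(B,K)$ such that every globally convergent Projected MAAOR method with $K$-tame parameters satisfies*

$$1-\varrho(\Omega,R)\le C\sqrt{1-\mu}. \tag{4.6}$$

*If $n=3$, then (4.6) holds with $C=C(B)$ for every globally convergent method, tame or not.*

The idea is that a faster method has at least three eigenvalues near $1$. On a slow time scale, a component of the iterate then moves too smoothly to be stopped by the constraint. Its rebounds cannot have a small positive height on that scale. Global convergence, on the other hand, forces every height to occur.

#### 4.2.2 Problems with one active constraint

Let $u$ be the last unit vector and $S=N\setminus\{n\}$. Since $M$ is lower triangular, $M^{-1}u=\omega_nu$ and $T[S]=T_S$.

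For $\xi\ge0$ put $e_0=\xi u$. For $k\ge1$, let $e_k$ be $Te_{k-1}$ with its last component replaced by

$$x_k:=\big((Te_{k-1})_n-\omega_n\big)_+ .$$

Put $x_0=\xi$, and $e_k=0$, $x_k=0$ for $k<0$. Define the scalars $y_k$ by

$$e_k=Te_{k-1}+\omega_n(y_k-1)\,u,\qquad k\in\mathbb Z. \tag{4.7}$$

Then

$$x_k\ge0,\qquad y_k\ge0,\qquad x_ky_k=0\quad(k\ne0),\qquad y_0=1+x_0/\omega_n. \tag{4.8}$$

**Lemma 4.1.** *Suppose that (2.1) is globally convergent and $\varrho<1$. For every $H>0$ there is $\xi$ such that $(e_k)$ is bounded and $\max_kx_k=H$.*

**Proof:** Let $h(\xi)=\sup_kx_k$. This function is lower semicontinuous, $h(0)=0$ and $h(\xi)\ge\xi$. So there is a largest $\xi$ with $h(\xi)\le H$. Fix this $\xi$.

The first $n-1$ components of $e_k$ obey a linear recursion with matrix $T_S$, driven by the bounded sequence $x_{k-1}$. As $\rho(T_S)<1$, the sequence $(e_k)$ is bounded.

Choose $z^*$ with $z_n^*=0$ and with its other components so large that $z^*+e_k\ge0$ for all $k$. Put $q=u-Az^*$, so that $z^*$ solves (1.1). For $k\ge1$, (4.7) gives

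$$M(e_k-e_{k-1})+A(z^*+e_{k-1})+q=y_ku .$$

By (2.2) and (4.8), $z^*+e_k$ is a sequence of iterates of (2.1). Hence $e_k\to0$.

Since $\omega_n>0$ and $\rho(T_S)<1$, the origin has an open neighbourhood $V$ such that $e_{k_0}\in V$ implies $x_k=0$ for all $k>k_0$. Choose $k_0$ with $e_{k_0}\in V$. This inclusion persists for starting values near $\xi$, and for them $h=\max_{k\le k_0}x_k$. So $h$ is continuous at $\xi$, and the maximality of $\xi$ gives $h(\xi)=H$. □

The following lemma is proved in the Appendix. We write $\partial=d/dt$.

**Lemma 4.2.** *Let $\Phi$ be a real monic polynomial of degree $m\ge3$. Assume that $m$ is odd or that the coefficient of $s^{m-1}$ in $\Phi(s)$ is nonzero. Then there is $\sigma>0$ with the following property.*

*Let $X:\mathbb R\to[0,\sigma]$ be continuous, and let $\nu$ be a nonnegative measure with $\sup_t\nu([t,t+1])<\infty$. If*

$$\Phi(\partial)X=\nu-1\ \text{ in the sense of distributions},\qquad X\nu=0, \tag{4.9}$$

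*then $X\equiv0$.*

For $m=2$ the conclusion fails: an elastic ball can bounce forever to an arbitrarily small height.

#### 4.2.3 Proof of Theorem 4.2

Suppose that the theorem is false. Then there is a sequence of values of $\mu$ and of globally convergent methods, all $K$-tame or with $n=3$, such that

$$\gamma:=1-\varrho\quad\text{satisfies}\quad\gamma/\sqrt\varepsilon\to\infty. \tag{4.10}$$

In particular $\varepsilon\to0$ and $\varrho<1$. We omit the index of the sequence and pass to subsequences freely. All bounds below are uniform along it.

a) *The slow eigenvalues.* We may assume that the eigenvalues $\lambda_1,\dots,\lambda_n$ of $T$ converge, and that exactly $\lambda_1,\dots,\lambda_m$ tend to $1$. We have $|1-\lambda_i|\ge\gamma$ and, by (2.3) and (4.1), $\prod_i|1-\lambda_i|=O(\varepsilon)$. Hence $\gamma^m=O(\varepsilon)$, and (4.10) gives $m\ge3$.

Put $\theta=\max_{i\le m}|1-\lambda_i|$, so that $\theta\to0$. The real polynomials

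$$\Phi_\theta(s):=\prod_{i\le m}\Big(s+\frac{1-\lambda_i}{\theta}\Big)$$

may be assumed to converge to a polynomial $\Phi$. In the tame case their coefficient of $s^{m-1}$ is at least $\sum_{i\le m}(1-|\lambda_i|)/\theta\ge1/K$. If $n=3$, then $m=3$ is odd. So Lemma 4.2 applies to $\Phi$. Let $\sigma$ be its constant.

b) *A scalar equation.* Let $E$ be the shift $(Ex)_k=x_{k+1}$, and let $\nabla=(E-1)/\theta$. Put

$$Q(\zeta)=\det(\zeta I-T_S),\qquad P(\zeta)=\prod_{i>m}(\zeta-\lambda_i),\qquad G(\zeta)=\frac{\omega_n\zeta\,Q(\zeta)}{P(\zeta)} .$$

Here $G(1)>0$, and $P(E)$ is invertible on bounded sequences. For a bounded solution of (4.7), Cramer's rule gives

$$\theta^m\,\Phi_\theta(\nabla)\,x=G(E)(y-1). \tag{4.11}$$

We claim that

$$\frac{G(E)}{G(1)}=\Pi(\nabla)\,g(E),\qquad \frac{\omega_n\theta^{m-1}}{G(1)}\to0. \tag{4.12}$$

In (4.12), $\Pi$ is a polynomial of degree less than $m$ whose coefficients tend to those of the constant $1$. Further, $g(E)=\sum_jg_jE^j$, where $\sum_jg_j=1$ and $|g_j|\le Ca^{|j|}$ for some fixed $a<1$.

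In the tame case, the zeros of $P$ stay in a disc of radius less than one, because they lie in the Stolz region and do not approach $1$. Moreover $P(1)\le2^n$, the coefficients of $Q$ are bounded, and $Q(1)=\det\Omega[S]\det A[S]$ is bounded away from zero. So (4.12) holds with $\Pi=1$ and $g=G/G(1)$.

If $n=3$, then $P=1$, and

$$\theta\gamma^2\le\det(I-T)=\omega_3\,Q(1)\,\frac{\det A}{\det A[S]}\le C\varepsilon\,Q(1).$$

Thus $\theta/Q(1)\to0$. Let $\alpha_1,\alpha_2$ be the zeros of $Q$. Since $|1-\alpha_i|\le2$, it follows that $\theta/|1-\alpha_i|\to0$ for both. Then (4.12) holds with $g(E)=E$ and $\Pi(s)=\prod_{i=1}^2\big(1+\theta s/(1-\alpha_i)\big)$.

Now apply Lemma 4.1 with $H=\sigma G(1)\theta^{-m}$, and put $X_k=\theta^mx_k/G(1)$. After a shift of the index $k$ we have

$$\Phi_\theta(\nabla)X=\Pi(\nabla)g(E)(y-1),\qquad 0\le X_k\le\sigma=X_0,\qquad y_k\ge0. \tag{4.13}$$

Also $X_ky_k=0$ for all $k$ except one index $k_*$, the former index $0$.

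c) *Compactness.* Fix $t_0\in\mathbb R$ and let $\psi_k=\operatorname{sech}(\theta k-t_0)$. Then $|\psi_{k+j}/\psi_k-1|\le e^{\theta|j|}-1$. Also $|(\nabla^*)^l\psi|\le C\psi$ for $l\le m$, where $\nabla^*=(E^{-1}-1)/\theta$. It follows that

$$\Pi(\nabla^*)g(E^{-1})\psi=(1+o(1))\,\psi,$$

uniformly in $k$ and $t_0$. Multiply the equation in (4.13) by $\theta\psi_k$ and sum by parts. The left side is bounded. Since $y\ge0$, we obtain $\theta\sum_k\psi_ky_k\le C$. Hence the measures

$$\nu_\theta:=\theta\sum_ky_k\,\delta_{\theta k}$$

have uniformly bounded mass on unit intervals, and a subsequence converges vaguely to a measure $\nu$ with the same property. In particular $y_{k_*}\le C/\theta$. By (4.8) and (4.12),

$$X_{k_*}\le \omega_n\theta^my_{k_*}/G(1)\to0. \tag{4.14}$$

On bounded sequences,

$$W:=(1+\nabla)^{-1}=\theta\sum_{j\ge1}(1-\theta)^{j-1}E^{-j}.$$

Both $W$ and $\nabla W=1-W$ are uniformly bounded in the maximum norm. By the bound on $\nu_\theta$, the sequence $Wg(E)(y-1)$ is uniformly bounded as well.

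Expand $\Phi_\theta(\nabla)$ and $\Pi(\nabla)$ in powers of $1+\nabla$, and apply $W^m$ to (4.13). This gives

$$X=W^mg(E)(y-1)+\sum_{l=1}^m\beta_lW^lX+o(1),$$

with bounded coefficients $\beta_l$ and a remainder that tends to zero in the maximum norm. Since $m\ge2$, the right side without the remainder is $W$ applied to a uniformly bounded sequence. Its difference quotients $\nabla$ are therefore uniformly bounded.

By the Arzelà-Ascoli theorem, a subsequence of the linear interpolants of $\theta k\mapsto X_k$ converges locally uniformly to a continuous function $X:\mathbb R\to[0,\sigma]$ with $X(0)=\sigma$.

d) *The limit.* Test (4.13) with a smooth function of compact support and sum by parts. In the limit we get $\Phi(\partial)X=\nu-1$. From $X_ky_k=0$ for $k\ne k_*$, together with (4.14) and $\theta y_{k_*}\le C$, we get $X\nu=0$. Lemma 4.2 now gives $X\equiv0$, which contradicts $X(0)=\sigma$. □

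For methods of the order $\varepsilon^{1/n}$, tameness is automatic.

**Corollary 4.1.** *Let $n\ge3$ and $c>0$. For all sufficiently small $\varepsilon$, no Projected MAAOR method with $1-\varrho\ge c\,\varepsilon^{1/n}$ is globally convergent.*

**Proof:** Put $\gamma=1-\varrho$. By (2.3) and (4.1), $\det\Omega$ is bounded away from zero and $\omega_i<2$. So every $\omega_i$ is bounded away from zero. Each eigenvalue $\lambda$ of $T$ satisfies

$$|1-\lambda|\le C\varepsilon/\gamma^{n-1}\le C'\gamma\le C'(1-|\lambda|).$$

Hence the parameters are $K$-tame with $K$ independent of $\mu$. Global convergence would give $c\,\varepsilon^{1/n}\le C\sqrt\varepsilon$, which is false for small $\varepsilon$. □

#### 4.2.4 Attainment of the barrier

For symmetric $B$, scalar parameters suffice. The proof combines the classical descent argument [5, 19] with Kahan's use of the numerical range [15].

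**Theorem 4.3.** *Let $B$ be symmetric, $\delta=\sqrt{1-\mu}$, $\Omega=(1+\delta)^{-1}I$ and $R=2\Omega$. Then (2.1) is globally convergent and $1-\varrho\ge\delta/5$. These parameters are $K$-tame with $K$ independent of $\mu$.*

**Proof:** Here $M=(1+\delta)I-2L$, so $M+M^T-A=2\delta I+A$. Let $\phi(z)=\frac12z^TAz+q^Tz$ and $d=z^{(k+1)}-z^{(k)}$. By (2.2) and $z^{(k)}\ge0$, we have $d^T(Az^{(k)}+q)\le-d^TMd$. Therefore

$$\phi(z^{(k+1)})-\phi(z^{(k)})\le-\tfrac12d^T(M+M^T-A)d\le-\delta\|d\|_2^2 .$$

The iterates are bounded and $d\to0$. Every limit point solves (1.1), which proves global convergence.

Let $\lambda$ be an eigenvalue of $T_S$, and let $x$ be a unit eigenvector, extended by zero. Put $a=x^*Ax\ge\varepsilon$ and write $2x^*Lx=1-a-\mathrm i\kappa$. Since $|2x^*Lx|\le\mu|x|^TB|x|\le1$, we have $a^2+\kappa^2\le2a$. From $(1-\lambda)x^*Mx=a$ we obtain

$$1-\lambda=\frac a{a+\delta+\mathrm i\kappa},\qquad 1-|\lambda|^2=\frac{a^2+2a\delta}{(a+\delta)^2+\kappa^2}\ge\frac{2a\delta}{2a+2a\delta+\delta^2}\ge\frac{2\delta}5 . \tag{4.15}$$

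Thus $1-\varrho\ge\delta/5$.

Formula (4.15) also gives $1-|\lambda|^2\ge|1-\lambda|^2$. For tameness it is therefore enough to consider eigenvalues of $T$ along a sequence with $\varepsilon\to0$ and $s:=1-\lambda\to0$, and to show that $s=O(\delta)$.

Let $v$ be the unit Perron vector of $B$. Let $M_0$ be the value of $M$ at $\mu=1$, and put $b=M_0v\ne0$. Since $M_0+M_0^T=2(I-B)$, we have $M_0^Tv=-b$ and $v^Tb=0$. Hence $\beta:=b^T(I-B)^{\dagger}b>0$, where $\dagger$ denotes the pseudoinverse.

Write $x=cv+x_\perp$ with $c\ge0$ and $v^Tx_\perp=0$. The component of $Ax=sMx$ orthogonal to $v$ gives $c\to1$ and $x_\perp=s\big((I-B)^\dagger b+o(1)\big)$. Since $v^TMv=\delta+\varepsilon$, the component along $v$ reads

$$\varepsilon c=sc(\delta+\varepsilon)-s^2(\beta+o(1)).$$

As $\varepsilon=\delta^2$, it follows that $s=O(\delta)$. □

## 5 Examples

Take

$$B=\frac1{\sqrt2}\begin{bmatrix}0&1&1\\1&0&0\\1&0&0\end{bmatrix}.$$

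By (2.4),

$$\chi_N(s)=\prod_{i=1}^3(s+\omega_i)-\frac{\omega_1\mu^2}2\Big[(r_2s+\omega_2)(s+\omega_3)+(r_3s+\omega_3)(s+\omega_2)\Big].$$

**Example 5.1:** Let $\mu^2=\frac12$, $\Omega=\operatorname{diag}(1,2,1)$ and $R=\operatorname{diag}(1,3,1)$. Then $\chi_N(s)=(s+1)^3$, so three sweeps solve every linear system with this matrix. These parameters do not suit the LCP, since $T_{\{2\}}=-1$.

**Example 5.2:** Let $\Omega=\operatorname{diag}(1,\frac14,\frac18)$ and

$$\tau=\Big(\frac{1-\mu^2}{32}\Big)^{1/3},\qquad r_2=1+\frac{(1-4\tau)^3}{\mu^2},\qquad r_3=1-\frac{(1-8\tau)^3}{4\mu^2}.$$

Comparing values at $s=0,-\frac14,-\frac18$ shows that $\chi_N(s)=(s+\tau)^3$. At $\mu=1$ we have

$$\chi_{\{1,2\}}=s^2+\tfrac14s+\tfrac18,\qquad\chi_{\{1,3\}}=s^2+\tfrac34s+\tfrac1{16},$$

and the largest $\rho(T_S)$ with $S\ne N$ is $\sqrt{7/8}$. Hence $\varrho=1-\tau$ for small $\tau$. Table 1 compares this with the Projected Gauss-Seidel method and with Projected SOR at Young's parameter.

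| $1-\mu^2$ | Gauss-Seidel | SOR | MAAOR |
|---|---|---|---|
| $3.2\cdot10^{-8}$ | $3.2\cdot10^{-8}$ | $3.6\cdot10^{-4}$ | $10^{-3}$ |
| $3.2\cdot10^{-11}$ | $3.2\cdot10^{-11}$ | $1.1\cdot10^{-5}$ | $10^{-4}$ |
| $3.2\cdot10^{-14}$ | $3.2\cdot10^{-14}$ | $3.6\cdot10^{-7}$ | $10^{-5}$ |

Table 1: Values of $1-\varrho$, from the closed formulas

This MAAOR method converges near every nondegenerate solution. By Corollary 4.1, once $\mu$ is close enough to $1$, it nevertheless fails to converge for some $q$ and some $z^{(0)}\ge0$.

## 6 Concluding remarks and discussion

Suppose that $B$ is symmetric and that $b_{1i}>0$ for all $i\ge2$. Then all our theorems apply, and they determine the best MAAOR method up to constants as $\mu\to1$.

| Requirement | Best convergence factor |
|---|---|
| Linear systems | $0$ |
| LCP, convergence near every nondegenerate solution | $1-\Theta\big((1-\mu)^{1/n}\big)$ |
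| LCP, global convergence ($K$-tame parameters with $K$ fixed and large; all parameters if $n=3$) | $1-\Theta\big((1-\mu)^{1/2}\big)$ |

Table 2: The three optima

The agreement between linear systems and the LCP found in [13] is thus a property of the majorizer. For the actual factors the two problems have different optima. Moreover, minimizing the spectral radii of all the local iteration matrices can produce a method that fails to converge.

Our asymptotic statements concern a fixed matrix $B$, and their constants are not claimed to be uniform in $n$. The parameters of Theorems 3.1 and 4.1 are strongly graded, and we make no claim about their behaviour in floating-point arithmetic.

Three questions are left open. The first is whether (4.6) holds for $n\ge4$ without tameness. The second is whether a globally convergent MAAOR method attains the square root for every nonsymmetric $B$. The third is the exact exponent in (4.2) for sparse matrices.

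## Appendix

### A Proof of Lemma 4.2

Expanding $\Phi(\partial)$ in powers of $1+\partial$, we can write (4.9) as

$$X=(1+\partial)^{-m}(\nu-1)+\sum_{l=1}^m\beta_l(1+\partial)^{-l}X .$$

Here $(1+\partial)^{-1}$ is convolution with $e^{-t}\mathbf 1_{t>0}$. The first term on the right has bounded derivatives up to order $m-1$. By induction, so does $X$. Consequently $X^{(m)}$ is a measure of uniformly bounded local mass.

Since $m\ge3$, the function $X$ is continuously differentiable. It is nonnegative and vanishes on the support of $\nu$, so $X'$ vanishes there too. Thus

$$X\nu=X'\nu=0 . \tag{A.1}$$

For $0<\kappa\le1$ let $\psi(t)=\operatorname{sech}(\kappa t)$. Then $|\psi^{(j)}|\le C_j\kappa\psi$ for $j\ge1$. Put $\ell=\lceil m/2\rceil$, so that $2\le\ell\le m-1$, and define the finite quantities

$$I_k=\int\psi\,(X^{(k)})^2\,dt,\qquad \Sigma=I_0+\dots+I_\ell,\qquad Y=\int\psi X\,dt .$$

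Below, $C$ denotes constants depending only on $\Phi$.

Let $a\in\{0,1\}$ and $0\le b\le m$. Repeated integration by parts expresses $\int\psi X^{(a)}X^{(b)}$ as a linear combination of the integrals $\int\psi^{(j)}(X^{(k)})^2$ with $j+2k=a+b$. Since $a+b\le2\ell+1$, only $k\le\ell$ occurs. Hence

$$\int\psi X^{(a)}X^{(b)}=\begin{cases}\pm I_{(a+b)/2}+O(\kappa)\Sigma,&a+b\text{ even},\\ O(\kappa)\Sigma,&a+b\text{ odd}.\end{cases} \tag{A.2}$$

Test (4.9) with $\psi X$. By (A.1) and (A.2),

$$Y=-\int\psi X\,\Phi(\partial)X\le C\Sigma . \tag{A.3}$$

Next test (4.9) with $\psi X'$. By (A.1) and (A.3),

$$\int\psi X'\,\Phi(\partial)X=-\int\psi X'=\int\psi'X=O(\kappa)\Sigma .$$

By (A.2), only the odd powers in $\Phi$ contribute terms without a factor $\kappa$ to the left side. The highest odd power is $s^{2\ell-1}$, and its coefficient is nonzero by hypothesis. Therefore

$$I_\ell\le C(I_0+\dots+I_{\ell-1})+C\kappa\Sigma . \tag{A.4}$$

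On a unit interval $\psi$ varies by a factor of at most $e$. Summing the usual interpolation inequality over unit intervals gives

$$I_k\le\eta I_\ell+C_\eta I_0\qquad(k<\ell,\ \eta>0),$$

with $C_\eta$ independent of $\kappa$. Fix first $\eta$ and then $\kappa$ sufficiently small, depending only on $\Phi$. Then (A.4) gives $\Sigma\le CI_0$.

Finally, $0\le X\le\sigma$ implies $I_0\le\sigma Y$. By (A.3), $Y\le C\sigma Y$. For $\sigma<1/C$ this forces $Y=0$, and so $X\equiv0$. □
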